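# A Short Proof of the Bernstein–von Mises Theorems for Sparse Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible intervals from a Bayesian neural network are most useful when they are also confidence intervals. Wang and Ročková (2020) justified this for two functionals of a regression function, its average and its squared $L^2$-norm, through Bernstein–von Mises theorems for spike-and-slab ReLU priors. We give a short proof of their theorems, including the adaptive one. Translating or dilating the top layer yields an exact posterior identity, whose error term involves only the size of the network and the log-likelihood ratio. Both are controlled through one lower bound on the marginal likelihood. The proof uses no posterior contraction theorem, tests, covering numbers, sieves or projections. It also removes the upper bound $\alpha<p$ on the smoothness.

## 1 Introduction

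Deep networks are increasingly used for inference as well as prediction, and their posterior distributions offer ready-made measures of uncertainty. These measures have a frequentist meaning when a Bernstein–von Mises (BvM) theorem holds, that is, when the posterior is asymptotically normal around an efficient estimator.

Wang and Ročková (2020), henceforth WR20, obtained such theorems for sparse deep ReLU networks. They first adapt the contraction theorem of Polson and Ročková (2018) by checking the entropy, sieve and prior mass conditions of Ghosal and van der Vaart (2007). They then verify the change-of-measure condition of Castillo and Rousseau (2015) on the contraction sets. For the squared norm, this means projecting the truth onto the span of the last hidden layer. The resulting local centerings and variances must then be compared with the global ones, uniformly in the hidden weights. We know of no other proof of these theorems. The recent work of Ohn (2026) concerns credible balls for the whole function.

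We keep the idea of WR20 of freezing the hidden layers and moving only the top one. For the squared norm, we replace their projected shift by a dilation, which never leaves the network class, and we integrate by parts. Deriving normality from integration by parts is Stein's (1972) method, used here in the characteristic function form of Tikhomirov (1980). The closest work in method is Rosa (2026), who introduced posterior integration by parts along a vector field as a general route to semi-parametric BvM theorems. That paper localizes to contraction sets with smooth cutoffs and treats white noise and histogram models. Our argument needs no localization, because the remainder left by the dilation is exactly the log-likelihood ratio, whose posterior mean absolute value can be bounded directly.

We observe
$$Y_i=f_0(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n. \tag{1}$$
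The design points $x_i\in[0,1]^p$ are arbitrary, non-random and may change with $n$. The truth $f_0$ lies in the Hölder class $\mathcal H^\alpha_p$, with $\alpha>0$ and $\|f_0\|_\infty\le F$. The dimension $p$ is fixed (a bounded sequence of dimensions splits into finitely many constant subsequences).

We identify a function with the vector of its values at the design points. We write $f\cdot g$ and $|f|$ for the Euclidean inner product and norm, $\bar f=n^{-1}\sum_i f(x_i)$, and $\|f\|_n^2=|f|^2/n$. The two functionals, with their efficient centerings and variances, are
$$\Psi(f)=a\bar f,\qquad \hat\Psi=\Psi(f_0)+a\bar\epsilon,\qquad V=a^2, \tag{2}$$
where $a$ is a constant, and
$$\Psi(f)=\|f\|_n^2,\qquad \hat\Psi=\Psi(f_0)+\frac2n\,\epsilon\cdot f_0,\qquad V=4\|f_0\|_n^2. \tag{3}$$

**Definition 1.1.** Put $\tau=\sqrt n\,(\Psi(f)-\hat\Psi)$. The *BvM property* holds if the bounded Lipschitz distance between the posterior law of $\tau$ and $\mathcal N(0,V)$ tends to zero in probability under (1).

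Section 2 describes the prior and states the one estimate we need. Section 3 gives the theorems for known smoothness, Section 4 treats adaptive priors, and Section 5 is a discussion. Complete proofs are in Section 6. Apart from textbook facts, they use one outside result, a deterministic approximation theorem of Voigtlaender and Petersen (2019).

## 2 Deep ReLU Networks

A network with $L$ hidden layers of $12pN$ nodes each is given by
$$Z_0(x)=x,\qquad Z_l=(W_lZ_{l-1}+b_l)_+\quad(1\le l\le L),\qquad f=W_{L+1}Z_L+b_{L+1}.$$
We collect its coefficients in $B=(\beta_1,\dots,\beta_T)$. The *top layer* $\zeta=(W_{L+1},b_{L+1})$ has $d=12pN+1$ coordinates. The other coefficients are called *deep*. When the deep coefficients are fixed, $f$ is linear in $\zeta$.

### 2.1 Spike-and-Slab Priors

Given $N$ and a sparsity level $s\in\{d,\dots,T\}$, the prior $\Pi$ of WR20 first draws a pattern $\gamma$ of $s$ active coefficients. The pattern consists of the whole top layer and a uniformly chosen set of $s-d$ deep coefficients. Inactive coefficients are zero. Active ones are independent, with law $\mathcal N(0,1)$ in the top layer and $\mathrm{Uniform}[-1,1]$ below it. We also cover the variant in Remark 2.1 of WR20, where the deep slab is $\mathcal N(0,1)$.

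Set
$$\rho=\frac{p}{2\alpha+p}.$$
Then $\rho<1$ always, and $\rho<1/2$ exactly when $\alpha>p/2$. For known $\alpha$ we allow any architecture with
$$L\asymp\log n,\qquad N\asymp n^\rho/\log n,\qquad 24pN\le s\lesssim n^\rho. \tag{4}$$
This includes the choice $L=L^*+1$, $N=N^*$, $s=s^*+24pN^*$ of WR20.

**Remark 2.1.** WR20 mention a bound $\|f\|_\infty<F$ when describing their function class. The prior named in their theorems and used in their proofs is the one above, with an independent, untruncated Gaussian top layer. The statements would be false if this prior were conditioned on the bound. Indeed, for $f_0\equiv F$ and $a=1$, every draw would satisfy $\tau<-\sqrt n\,\bar\epsilon$, and the right side is negative with probability $1/2$.

### 2.2 A Posterior Moment Bound

To treat known and unknown smoothness together, let $L\asymp\log n$ and let $(N,s)$ have a prior $\pi$. We assume that there are constants $C>0$ and $\kappa\in(0,1/4]$ such that, for large $n$:

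- **(A1)** $\pi$ charges a pair $(N,s)$ satisfying (4).
- **(A2)** $\pi(N,s)\ge n^{-Cs}$ for every charged pair with $s\le n$.
- **(A3)** $\sum_{N,s}\pi(N,s)\,e^{3\kappa s}\le e^{Cn^\rho}$.

A point mass at a pair satisfying (4) has all three properties.

For a parameter $\theta=(N,s,\gamma,B)$ with network $f_\theta$, define the *size* and the *log-likelihood ratio*
$$S(\theta)=s+|B|^2,\qquad \Lambda(\theta)=\tfrac12|\epsilon|^2-\tfrac12|Y-f_\theta|^2.$$
Write $\mathbb E_Y$ for posterior expectation.

**Theorem 2.1.** *Assume the model (1) with $f_0\in\mathcal H_p^\alpha$, let $L\asymp\log n$, and suppose that (A1)–(A3) hold. Then, for every $r>\rho$,*
$$\mathbb E_Y\big[S+|\Lambda|\big]=o_P(n^r).$$

*Proof.* See Section 6.2.

## 3 Semi-parametric BvM's

Each functional is paired with a motion of the top layer along its gradient. For the average this is the translation $f\mapsto f+c$. For the squared norm it is the dilation $f\mapsto cf$.

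### 3.1 Linear Functionals

**Theorem 3.1.** *Assume the model (1) with $f_0\in\mathcal H_p^\alpha$ and $\alpha>0$. Under the prior of Section 2.1 with architecture (4), the BvM property holds for the linear functional (2).*

*Proof.* See Section 6.3. Gaussian conjugacy in the intercept reduces the claim to $\mathbb E_YS=o_P(n)$.

### 3.2 Squared $L^2$-norm Functional

**Theorem 3.2.** *Assume the model (1) with $f_0\in\mathcal H_p^\alpha$ and $\alpha>p/2$. Under the prior of Section 2.1 with architecture (4), the BvM property holds for the squared norm (3).*

*Proof.* See Section 6.4. One integration by parts reduces the claim to $\mathbb E_Y[S+|\Lambda|]=o_P(\sqrt n)$.

## 4 Adaptive Priors

When $\alpha$ is unknown, WR20 randomize the width and the sparsity level. For constants $\lambda,\lambda_s>0$, they take
$$\pi(N)=\frac{\lambda^N}{(e^\lambda-1)N!}\quad(N\ge1),\qquad \pi(s)\propto e^{-\lambda_ss}. \tag{5}$$
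The constraint $d\le s\le T$ can be imposed by normalizing the law of $s$ for each $N$, or by conditioning the pair $(N,s)$. Both conventions are covered.

**Theorem 4.1.** *Assume the model (1) with $f_0\in\mathcal H^\alpha_p$. Under the prior of Section 2.1 with (5) and any depth $L\asymp\log n$, the BvM property holds*

*(i) for the linear functional (2), for every $\alpha>0$;*

*(ii) for the squared norm (3), for every $\alpha>p/2$.*

*Proof.* See Section 6.5. Only (A1)–(A3) need to be checked.

## 5 Discussion

Theorems 3.1, 3.2 and 4.1 contain the theorems of WR20 with the same numbers, without their assumption $\alpha<p$. The remaining restriction $\alpha>p/2$ enters once, to make $n^\rho$ polynomially smaller than $\sqrt n$. We neither use nor reprove their auxiliary contraction rates.

Entropy bounds are unnecessary here because the prior mass estimate holds around every network of moderate size, and not only around an approximant of $f_0$. Applied at the approximant, it shows that the marginal likelihood is not too small. Applied at all other networks, it shows that a small network cannot fit the noise well.

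Linear functionals with a non-constant weight, left open in WR20, are not covered. Their gradient need not be a direction in which the top layer can move.

## 6 Supplemental Material

### 6.1 Rudiments

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, $\theta$ or $Y$. A parameter $\theta$ is *admissible* if $\pi(N,s)>0$, its inactive coefficients vanish, and its active coefficients lie in the supports of their slabs. An active coefficient may equal zero. The marginal likelihood ratio and the posterior are given by
$$m=\int e^{\Lambda}\,d\Pi,\qquad \mathbb E_Yh=\frac1m\int h\,e^\Lambda\,d\Pi.$$

Since $\kappa\le1/4$, either slab satisfies $\mathbb Ee^{\kappa\beta^2}\le(1-2\kappa)^{-1/2}\le e^{2\kappa}$. Hence (A3) gives
$$\int e^{\kappa S}\,d\Pi\le e^{Cn^\rho}. \tag{6}$$
For fixed data, $e^\Lambda(1+|f_\theta|^2+|\Lambda|)$ is bounded in $\theta$. Together with (6), this shows that $S$, $\Lambda$ and $\tau$ are integrable under the posterior.

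We use the following part of Theorem II.3 of Voigtlaender and Petersen (2019).

**Approximation theorem.** *Let $f_0\in\mathcal H_p^\alpha$, let $0<q<\infty$, and let $\mu$ be a finite Borel measure on $[0,1]^p$. There is a constant $C$ such that, for each $\xi\in(0,1/2)$, some ReLU network $g$ satisfies $\|g-f_0\|_{L^q(\mu)}\le C\xi$. This network has at most $C$ layers and at most $C\xi^{-p/\alpha}$ nodes and nonzero coefficients, and its coefficients are bounded in absolute value by $\xi^{-C}$.*

Their statement is on $[-1/2,1/2]^p$. Translating the cube changes only the first-layer shifts and the constant.

### 6.2 Proof of Theorem 2.1

The first lemma places an approximant in the support of the prior. It trades large weights for depth, a standard device (see Elbrächter et al., 2021).

**Lemma 6.1.** *For $r\in(\rho,1)$ there is a non-random admissible $\theta^*$ with $S(\theta^*)\le Cn^\rho$ and $|f_{\theta^*}-f_0|^2\le Cn^r$.*

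*Proof.* Let $\mu_n$ be the empirical measure of the $n$th design and put $\eta=(r-\rho)/4$. Apply the approximation theorem with
$$\mu=\sum_{j\ge1}j^{-2}\mu_j,\qquad q=2/\eta,\qquad \xi=n^{\eta-(1-\rho)/2}.$$
Here $\mu$ and $q$ do not depend on $n$, and $\xi\to0$. Since $q\ge2$ and $\mu_n\le n^2\mu$,
$$\|g-f_0\|_n\le\|g-f_0\|_{L^q(\mu_n)}\le Cn^{\eta}\xi .$$
Thus $|g-f_0|^2\le Cn^r$. The network $g$ has $D\le C$ affine layers and $O(n^{\rho-\eta p/\alpha})$ nodes and nonzero coefficients. Its coefficients are bounded by $M=n^C$.

Divide the $l$th weight matrix by $M$ and the $l$th shift by $M^l$. All coefficients now lie in $[-1,1]$, and the output is $g/M^D$. To restore the scale, put $u=M^{D/(L-D)}$ and $k=\lceil u\rceil$. Both are bounded, because $L\asymp\log n$.

Let hidden layer $D$ consist of $k$ copies of $(g/M^D)_+$ and $k$ copies of $(-g/M^D)_+$. Give each of the layers $D+1,\dots,L$ two groups of $k$ nodes. Join each such node, with weight $u/k\le1$, to the $k$ nodes of the same group in the layer below. Each new layer multiplies the values by $u$, so layer $L$ contains $g_+$ and $(-g)_+$. Two top weights $\pm1$ recover $g$.

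This network has $O(n^{\rho-\eta p/\alpha}+L)=o(N)$ nodes and nonzero coefficients, where $(N,s)$ is the pair in (A1). Since $s-d\ge N$, we can pad it with idle nodes and with active coefficients equal to zero. The result is an admissible $\theta^*$ with $S(\theta^*)\le2s$. ∎

The second lemma compares the marginal likelihood with the likelihood of a single network, as in regret bounds for Bayes mixtures (Barron et al., 1998). Its perturbation and prior mass estimates are of the kind used by Schmidt-Hieber (2020) and Polson and Ročková (2018).

**Lemma 6.2.** *For every $Y$ and every admissible $\theta$ with $S(\theta)\le n$ and $|Y-f_\theta|\le n$,*
$$\Lambda(\theta)\le\log m+C\,S(\theta)\log^2n.$$

*Proof.* Put $\delta=n^{-2L-4}$. Let $U$ be the set of admissible $\theta'$ that have the same $(N,s,\gamma)$ as $\theta$ and satisfy $\max_j|\beta'_j-\beta_j|\le\delta$.

Fix $\theta'\in U$. In both networks, each node has at most $d\le n$ incoming coefficients, counting its shift, and each coefficient is bounded by $\sqrt n+1\le n$. The values in layer $l$ are therefore bounded by $n^{2l}$ on $[0,1]^p$. The largest discrepancy $e_l$ between the two networks in layer $l$ satisfies
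$$e_0=0,\qquad e_l\le n^2e_{l-1}+\delta n^{2l-1},$$
so $e_l\le l\delta n^{2l-1}$. Hence $|f_{\theta'}-f_\theta|\le\sqrt n\,e_{L+1}\le1/n$. As $|Y-f_\theta|\le n$, this gives $\Lambda(\theta')\ge\Lambda(\theta)-2$. Therefore
$$m\ge e^{\Lambda(\theta)-2}\,\Pi(U).$$

Given $(N,s)$, the pattern $\gamma$ has probability at least $T^{-s}$, and $T\le(L+1)d^2\le n^3$. For an active $\beta_j$, either slab gives $[\beta_j-\delta,\beta_j+\delta]$ mass at least $(\delta/4)e^{-\beta_j^2}$. For the Gaussian slab, this follows from $y^2/2\le\beta_j^2+1$ on that interval. By (A2) and $L\lesssim\log n$,
$$\Pi(U)\ge n^{-(C+3)s}(\delta/4)^se^{-|B|^2}\ge e^{-C S(\theta)\log^2n}.\qquad∎$$

*Proof of Theorem 2.1.* It suffices to prove the bound $O_P(n^r\log^2n)$ for every $r\in(\rho,1)$. We work on the event $|\epsilon|^2\le2n$, whose probability tends to one.

*The marginal likelihood.* The vector $v=f_{\theta^*}-f_0$ is non-random, so
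$$\Lambda(\theta^*)=\epsilon\cdot v-|v|^2/2=O_P(n^r).$$
Lemma 6.2 applies at $\theta^*$, because $S(\theta^*)\le Cn^\rho\le n$ and $|Y-f_{\theta^*}|\le|\epsilon|+|v|\le n$. It gives $\log m\ge-O_P(n^r)$.

*The size.* For each $\theta$, the likelihood ratio $e^{\Lambda(\theta)}$ has mean one under (1). By Fubini's theorem, (6) and Markov's inequality, $\int e^{\Lambda+\kappa S}d\Pi\le e^{(C+1)n^\rho}$ with probability tending to one. On that event, Jensen's inequality gives
$$\log m+\kappa\,\mathbb E_YS\le\log\big(m\,\mathbb E_Ye^{\kappa S}\big)\le(C+1)n^\rho.$$
Since $S\ge0$, the two bounds together show that
$$|\log m|+\mathbb E_YS=O_P(n^r). \tag{7}$$

*The log-likelihood ratio.* Every admissible $\theta$ satisfies
$$\Lambda(\theta)_+\le|\log m|+CS(\theta)\log^2n. \tag{8}$$
This is trivial if $\Lambda(\theta)\le0$. If $S(\theta)>n$, it follows from $\Lambda\le|\epsilon|^2/2\le n$. In the remaining case, $S(\theta)\le n$ and $|Y-f_\theta|<|\epsilon|\le n$, so Lemma 6.2 applies.

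Finally, $\mathbb E_Ye^{-\Lambda}=1/m$, so $\mathbb E_Y\Lambda\ge\log m$ by Jensen's inequality. By (7) and (8),
$$\mathbb E_Y|\Lambda|=2\,\mathbb E_Y\Lambda_+-\mathbb E_Y\Lambda\le3|\log m|+C\log^2n\;\mathbb E_YS=O_P(n^r\log^2n).\qquad∎$$

### 6.3 Proof of Theorem 3.1

Here $\hat\Psi=a\bar Y$, so $\tau=a\sqrt n(\bar f-\bar Y)$. Write $f=g+b$, where $b=b_{L+1}$ is the intercept. Given all other parameters, the posterior law of $b$ is normal with mean $n(\bar Y-\bar g)/(n+1)$ and variance $1/(n+1)$. Consequently
$$G=\frac{n(\bar f-\bar Y)+b}{\sqrt{n+1}}$$
is exactly standard normal under the posterior, and
$$\tau=a\sqrt{1+1/n}\;G-\frac{ab}{\sqrt n}.$$
Since $b^2\le S$, the bounded Lipschitz distance between the posterior law of $\tau$ and $\mathcal N(0,a^2)$ is at most
$$\mathbb E_Y|\tau-aG|\le|a|\Big(\frac1n+\sqrt{\mathbb E_YS/n}\Big).$$
This is $o_P(1)$ by Theorem 2.1 with $r=1$. ∎

### 6.4 Proof of Theorem 3.2

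Here $n\hat\Psi=|Y|^2-|\epsilon|^2$ and $\sqrt n\,\tau=|f|^2-n\hat\Psi$. By polarization,
$$2f\cdot(f-Y)=|f|^2+|Y-f|^2-|Y|^2=\sqrt n\,\tau-2\Lambda. \tag{9}$$

Condition on $(N,s,\gamma)$ and on the deep coefficients. The top layer $\zeta\in\mathbb R^d$ then has the Gaussian posterior density
$$w(\zeta)\propto\exp\big(-\tfrac12|Y-f|^2-\tfrac12|\zeta|^2\big).$$
Because $f$ is linear in $\zeta$, we have $(\zeta\cdot\nabla)f=f$. Using (9),
$$\zeta\cdot\nabla\log w=\Lambda-\tfrac12\sqrt n\,\tau-|\zeta|^2,\qquad \zeta\cdot\nabla\tau=\frac{2|f|^2}{\sqrt n}=2\tau+2\sqrt n\,\hat\Psi.$$
Since $w$ has Gaussian tails, $\int\operatorname{div}(\zeta\,e^{it\tau}w)\,d\zeta=0$ for every real $t$. Expanding the divergence and averaging over the conditioning variables gives
$$\mathbb E_Y\Big[e^{it\tau}\Big(R-\tfrac12\sqrt n\,\tau+2it\tau+2it\sqrt n\,\hat\Psi\Big)\Big]=0,\qquad R=d-|\zeta|^2+\Lambda. \tag{10}$$
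Note that $|R|\le S+|\Lambda|$.

Let $\varphi(t)=\mathbb E_Ye^{it\tau}$, so that $\varphi'(t)=i\,\mathbb E_Y[\tau e^{it\tau}]$. Put $z=1-4it/\sqrt n$. Multiplying (10) by $2i/\sqrt n$ yields
$$z\,\varphi'(t)+4\hat\Psi\,t\,\varphi(t)=\frac{2i}{\sqrt n}\,\mathbb E_Y\big[Re^{it\tau}\big].$$
Since $4\hat\Psi=V+8\,\epsilon\cdot f_0/n$, this can be written as
$$z\big(\varphi'(t)+Vt\varphi(t)\big)=\frac{2i}{\sqrt n}\,\mathbb E_Y\big[Re^{it\tau}\big]-\Big(\frac{4itV}{\sqrt n}+\frac{8\,\epsilon\cdot f_0}{n}\Big)t\,\varphi(t).$$
As $|z|\ge1$ and $|\varphi|\le1$, we obtain $|\varphi'(t)+Vt\varphi(t)|\le(1+t^2)\Delta_n$, where
$$\Delta_n=\frac{2\,\mathbb E_Y[S+|\Lambda|]+4V}{\sqrt n}+\frac{8|\epsilon\cdot f_0|}{n}.$$
We have $V\le4F^2$ and $\epsilon\cdot f_0=O_P(\sqrt n)$. Because $\alpha>p/2$, Theorem 2.1 applies with $r=1/2$. Hence $\Delta_n=o_P(1)$.

Integrating the derivative of $e^{Vt^2/2}\varphi(t)$ from $\varphi(0)=1$ gives, for all $t$,
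$$\big|\varphi(t)-e^{-Vt^2/2}\big|=\Big|\int_0^te^{-V(t^2-y^2)/2}\big(\varphi'(y)+Vy\varphi(y)\big)\,dy\Big|\le|t|(1+t^2)\Delta_n. \tag{11}$$

It remains to pass to the bounded Lipschitz distance. For each $\eta>0$ there is a $\delta>0$ such that any law whose characteristic function satisfies the bound (11), with $\Delta_n\le\delta$ and $V\in[0,4F^2]$, lies within $\eta$ of $\mathcal N(0,V)$. Otherwise there would be a sequence of counterexamples with $\delta\to0$ and $V\to V_\infty$. By Lévy's continuity theorem, these laws and the laws $\mathcal N(0,V)$ would both converge weakly to $\mathcal N(0,V_\infty)$, a contradiction. Since $\Delta_n\le\delta$ with probability tending to one, the theorem follows. ∎

### 6.5 Proof of Theorem 4.1

Sections 6.3 and 6.4 use the law of $(N,s)$ only through (A1)–(A3), so it is enough to verify these conditions for (5).

If the law of $s$ is normalized for each $N$, then
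$$\pi(N,s)\asymp\frac{\lambda^N}{N!}\,e^{-\lambda_s(s-d)},\qquad d\le s\le T,$$
uniformly in $n$, $N$ and $s$, because $1\le\sum_{j=0}^{T-d}e^{-\lambda_sj}\le(1-e^{-\lambda_s})^{-1}$. If the pair $(N,s)$ is conditioned instead, the same relation holds with $\lambda e^{-12p\lambda_s}$ in place of $\lambda$.

Condition (A1) holds with $N=\lceil n^\rho/\log n\rceil$ and $s=24pN$. Condition (A2) holds because $N\le s\le n$ implies $N!\le n^s$ and $\lambda^N\ge\min(1,\lambda)^s$. For (A3), take $\kappa=\min(1,\lambda_s)/4$. Then
$$\sum_{N,s}\pi(N,s)e^{3\kappa s}\lesssim\sum_{N\ge1}\frac{\lambda^Ne^{3\kappa(12pN+1)}}{N!}\sum_{j\ge0}e^{-(\lambda_s-3\kappa)j},$$
which is finite and does not depend on $n$. ∎
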